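# THE STOPPING TEST OF THE FIXED POINT OPTIMIZATION ALGORITHM FOR NONMONOTONE EQUILIBRIUM PROBLEMS: A DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed point optimization algorithm solves an equilibrium problem over the fixed point set of a firmly nonexpansive mapping, provided that its residual is eventually negligible compared with the step size. We ask the converse: must a run that converges to a solution pass this test along a subsequence? We work on all of $\mathbb R^n$, with steps $k^{-\beta}$, constant relaxation, and bifunctions that are convex and differentiable in the second variable. For locally $\tau$-Hölder gradients, $0<\tau<1$, the answer is yes for all problems exactly when $n\le2$ and $\beta\le1$. For $\beta\le 1$ in the plane, a modulus of continuity $o(1/\log(1/s))$ suffices, and $O(1/\log(1/s))$ does not. For $n\ge4$ and $\beta<1$, the test can fail even for $f(x,y)=\langle x,x-y\rangle$.

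Keywords and phrases: equilibrium problem, firmly nonexpansive mapping, stopping criterion, Dini–Lipschitz condition.

## 1. Introduction

Equilibrium problems give a common form to optimization problems, variational inequalities and Nash games [4]. When the constraints are known only through a firmly nonexpansive mapping $T:\mathbb R^n\to\mathbb R^n$, the problem for a bifunction $f$ reads

$$\text{find } x^*\in Fix(T)\text{ with } f(x^*,y)\ge0\text{ for every } y\in Fix(T).\qquad EP(f,Fix(T))$$

Iiduka [10, 11] treated variational inequalities of this kind by a fixed point optimization algorithm. Hai [8] extended it to bifunctions that need not be monotone:

$$\begin{cases}y^k=\operatorname{argmin}_y\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2\},\\ z^k=T(y^k),\\ x^{k+1}=\alpha_kx^k+(1-\alpha_k)z^k.\end{cases}\tag{1}$$

In these works the limit is identified as a solution under the hypothesis that

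$$u_k:=\|x^k-z^k\|/\lambda_k$$

tends to zero. Hypotheses of the same type occur in [9, 12]. They concern the computed sequence, and in [8, 11] they are checked by experiment. For $\lambda_k=k^{-\beta}$, the experiments in [8, Remark 2] lead to the recommendation $1<\beta<2$.

Known residual estimates do not explain when $u_k$ is small. For $f=0$ the residual is $o(k^{-1/2})$, and this exponent is optimal in Hilbert space [5]. For a prescribed number of iterations, a planar rotation is already the worst case [7]. These results do not cover a nonmonotone bifunction, which can sustain such a rotation.

Since $u_k$ certifies approximate optimality (Proposition 2), one would like to stop as soon as it falls below a tolerance. This suggests the following question. *If the iterates converge to a solution, must this rule stop for every tolerance, that is, must $\liminf u_k=0$?*

To our knowledge this question has not been studied. We take $\lambda_k=k^{-\beta}$ and constant $\alpha_k$, minimize over all of $\mathbb R^n$ in (1), and assume that $f(x,\cdot)$ is convex with gradient $\nabla_2f$. We prove the following.

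- For locally $\tau$-Hölder $\nabla_2f$, $0<\tau<1$, the answer is yes for all problems if and only if $n\le2$ and $\beta\le1$.
- For $n=2$ and $\beta\le1$, a modulus of continuity $o(1/\log(1/s))$ suffices, and $o$ cannot be replaced by $O$.
- For $n\ge4$ and $\beta<1$, the answer is no even for $f(x,y)=\langle x,x-y\rangle$.

The positive result needs no monotonicity of $f$ and no error bound for $T$. It rests on a rigidity property of the plane: a perturbed orbit that moves fast but stays in a small set forces $I-T$ to be nearly skew on a disc.

Section 2 proves this property. Section 3 contains the positive result, and Section 4 the counterexamples.

## 2. Mathematical Preliminaries

A mapping $B$ is *firmly nonexpansive* if $\|Bx-By\|^2\le\langle Bx-By,x-y\rangle$ on its domain. Such a mapping is monotone and nonexpansive, and $I-B$ is also firmly nonexpansive.

**Proposition 1.** (a) (See [2].) *If $B:\mathbb R^n\to\mathbb R^n$ is firmly nonexpansive, then $I-\gamma B$ is nonexpansive for $0<\gamma\le1$, and $B+sI$ is onto for $s>0$.*

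(b) (See [1].) *A firmly nonexpansive mapping on a nonempty subset of $\mathbb R^n$ has a firmly nonexpansive extension to $\mathbb R^n$ with values in the closed convex hull of its range.*

In this section $B$ is firmly nonexpansive on the whole space. An *$\varepsilon$-orbit* of $B$ is a finite sequence, with at least one step, satisfying

$$x^{k+1}=x^k-\gamma_k(Bx^k+e^k),\qquad 0<\gamma_k\le1,\quad\|e^k\|\le\varepsilon .$$

Its *duration* is $\sum\gamma_k$. A *segment* is a part of it with consecutive indices.

**Lemma 1.** *For $0<\gamma\le1$ we have $\|B(x-\gamma Bx)\|\le\|Bx\|$. Along an $\varepsilon$-orbit, $\langle Bx^k,Bx^{k+1}\rangle\ge-\varepsilon\|Bx^k\|$.*

**Proof.** Put $b=Bx$ and $b'=B(x-\gamma b)$. Then $\|b-b'\|^2\le\gamma\langle b-b',b\rangle\le\langle b-b',b\rangle$, so $\|b'\|^2\le\langle b,b'\rangle$. Both claims follow, the second because $B$ is nonexpansive. □

**Lemma 2.** *If an $\varepsilon$-orbit of duration $t$ stays within distance $\varrho>0$ of its first point $x^0$, then some $p$ satisfies $\|p-x^0\|\le3\varrho$ and $\|Bp\|\le3(\varrho/t+\varepsilon)$.*

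**Proof.** Let $\mu=\varrho/t+\varepsilon$, and choose $p$ with $Bp=(\mu/\varrho)(x^0-p)$. It suffices to exclude $\|x^0-p\|>3\varrho$. In that case the unit vectors $n^k=(x^k-p)/\|x^k-p\|$ satisfy $\langle Bp,n^k\rangle\ge2\mu$. Take the inner product of

$$x^{k+1}-p+\gamma_kBp=(I-\gamma_kB)x^k-(I-\gamma_kB)p-\gamma_ke^k$$

with $n^{k+1}$. This gives $\|x^{k+1}-p\|+2\mu\gamma_k\le\|x^k-p\|+\varepsilon\gamma_k$. Summing, we get $(2\mu-\varepsilon)t\le\varrho$, which is false. □

We now identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3** (Planar rigidity). *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let an $\varepsilon$-orbit of $B:\mathbb C\to\mathbb C$ have duration $t$, diameter $D\le\varepsilon t/10$, and $|Bx^k|\ge1$ for all $k$. Then there are a real $\omega\ne0$ and a point $c$ with $|c-x^0|\le C_0D$ such that, with $\eta=C_0\varepsilon$,*

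$$|Bx+i\omega(x-c)|\le\eta\quad\text{whenever}\quad|x-c|\le\frac1{5|\omega|}.\tag{2}$$

**Proof.** Put $\delta=10^{-4}$, $K=\{p:|Bp|\le\delta\}$ and $\Psi_k=\operatorname{dist}(x^k,K)$. Small absolute constants $h$, $\sigma\le h$ and $\varepsilon_0$ are chosen in this order. The constants $C$ and $O(\cdot)$ do not depend on $\sigma$, $\varepsilon$, $B$ or the orbit.

*Step 1. A segment that keeps its distance from $K$.* Lemma 2 gives $\Psi_0\le3D$, and nonexpansiveness gives $\Psi_k\ge1/2$. Start with $R=\Psi_0$. If $\Psi_k$ falls below $R/2$ within duration $R/\varepsilon$, restart at that index with $R=\Psi_k$.

Each restart at least halves $R$. So the procedure ends, and the inspected durations total at most $6D/\varepsilon<t$. After renumbering, we have a segment of duration between $R/(2\varepsilon)$ and $R/\varepsilon$ on which

$$\Psi_0=R\in[1/2,3D],\qquad\Psi_k\ge R/2.\tag{3}$$

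*Step 2. The segment stays within $203R$ of $x^0$.* Let $p^0\in K$ be nearest to $x^0$, and let $p^{k+1}=p^k-\gamma_kBp^k$. By Lemma 1 and Proposition 1, $p^k\in K$ and $|x^k-p^k|\le2R$. Hence $|x^{k+1}-x^k|\le5R$. We claim that $|p^k-p^0|<200R$ throughout.

Otherwise let $j$ be the first index where this fails. For this step, choose coordinates with $p^0=(-L,0)$ and $p^j=(L,0)$, where $L\ge100R$. Since $|p^{k+1}-p^k|\le\delta\gamma_k$, there is a segment before $j$, of duration at least $L/(3\delta)$, on which $|p_1^k|\le L/4$.

On that segment write $x=x^k$ and $b=Bx^k$. Then $|x_1|\le L/2$, and $x$ is within $5L$ of both $p^0$ and $p^j$. For either of these points $p$, monotonicity gives $\langle b,x-p\rangle\ge-5\delta L$. Choosing $p$ according to the sign of $b_1$, we obtain

$$|b_1|\le2b_2x_2/L+10\delta .$$

As $|b|\ge1$ and $|x_2|\le5L$, this has three consequences:

- $|b_2|\ge1/12$;
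- if $|x_2|\ge L/20$, then $b_2$ has the sign of $x_2$;
- if $|x_2|\le L/10$, then $|b_1|\le|b_2|/4$.

Consecutive points differ by at most $L/20$. So either both satisfy $|x_2|\ge L/20$ with the same sign of $x_2$, or both satisfy $|x_2|\le L/10$. In the first case $b_2$ keeps its sign. In the second, a change of sign would give an angle above $2\pi/3$ between $Bx^k$ and $Bx^{k+1}$, contrary to Lemma 1.

Thus $x_2$ changes by at least $(1/12-\varepsilon)L/(3\delta)>10L$. This contradiction proves the claim.

*Step 3. A nearly circular segment.* Lemma 2 now gives $c$ with $|c-x^0|\le609R$ and $|Bc|=O(\varepsilon)$. Take $c$ as the origin. Since $c\in K$, we have $R/2\le|x^k|\le812R$. Define real numbers $a_k,\omega_k$ by

$$Bx^k-Bc=(a_k-i\omega_k)x^k .$$

Firm nonexpansiveness gives $a_k\ge a_k^2+\omega_k^2$. Therefore

$$x^{k+1}=(1-\gamma_ka_k+i\gamma_k\omega_k)x^k+O(\gamma_k\varepsilon),\qquad|x^{k+1}|\le(1-\gamma_ka_k/2)|x^k|+O(\gamma_k\varepsilon).$$

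Summation shows that $\sum\gamma_ka_k=O(1)$.

Our segment contains at least $1/(4\sigma)$ nonoverlapping segments with durations in $[\sigma R/\varepsilon,2\sigma R/\varepsilon]$. We restrict attention to one on which

$$\sum\gamma_ka_k=O(\sigma).\tag{4}$$

There $\log(x^{k+1}/x^k)=i\gamma_k\omega_k+O(\gamma_ka_k+\gamma_k\varepsilon/R)$. So we can write $x^k=\rho_ke^{i\theta_k}$, where $\rho_k=(1+O(\sigma))\rho$ for some $\rho\in[R/2,812R]$, and

$$\sum|\theta_{k+1}-\theta_k-\gamma_k\omega_k|=O(\sigma),\qquad|\theta_{k+1}-\theta_k|=O(\sqrt\sigma).\tag{5}$$

Expanding $\langle Bx^k-Bx^l,x^k-x^l\rangle\ge0$ gives, for all $k$ and $l$,

$$(\omega_l-\omega_k)\sin(\theta_l-\theta_k)\le3(a_k+a_l).\tag{6}$$

*Step 4. The segment makes many turns.* Suppose that $\theta_k$ varies by less than $6h$ during a duration of at least $R$. Lemma 2 then gives a point $p$ within $ChR$ of the segment with $|Bp|\le C(h+\varepsilon)$. Fix $h\le1/100$ so small that this contradicts (3). Hence, in every duration of at least $R$, the angle crosses some interval $[3hm,3h(m+1)]$, $m\in\mathbb Z$.

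Next suppose that the angle crosses $M\ge1$ disjoint intervals of length $h$ upwards. By (5), the sum of $\gamma_k\max\{\omega_k,0\}$ over the indices with $\theta_k$ in these intervals is at least $Mh/2$. By (4), one of these indices satisfies

$$\omega_k>0,\qquad a_k\le C\sigma\omega_k/M.\tag{7}$$

The symmetric statement holds for downward crossings.

If an interval of length $3h$ were crossed in both directions, we would find such an index $l$ with $\omega_l>0$ in its top third, and such an index $k$ with $\omega_k<0$ in its bottom third. Then (6) would give $\sin h\le C\sigma$, which is false for small $\sigma$.

So no such interval is crossed twice. It follows that

$$\Theta:=\max\theta_k-\min\theta_k\ge3h\big(\sigma/(3\varepsilon)-1\big)\ge200 .$$

After a reflection, we may assume that the minimum occurs before the maximum.

*Step 5. Three points determine $B$.* For each $j=0,1,2$, at least $\Theta/7$ of the intervals $2\pi j/3+2\pi m+[0,h]$ are crossed upwards. Let $q_j$ be the index given by (7) for these intervals. Put $\omega=\max_j\omega_{q_j}$ and $a=\max_ja_{q_j}$, so that $a\le C\sigma\omega/\Theta$. Applying (6) cyclically to the three indices gives $|\omega_{q_j}-\omega|\le Ca$.

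For every $k$, some $j$ satisfies $\sin(\theta_{q_j}-\theta_k)\ge1/3$. Then (6) gives $\omega_k\ge\omega/2-9a_k$. Summing with (4) and (5), we get

$$\Theta\ge\omega\sigma R/(2\varepsilon)-O(\sigma).$$

Hence $a\le C\varepsilon/R$. The monotone mapping $Ex=Bx+i\omega x$ therefore satisfies $|Ex^{q_j}|\le C\varepsilon$. Since $|Bx^{q_j}|\ge1$, we also have $\omega\rho\ge4/5$.

Let $|x|\le1/(5\omega)$, so that $|x|\le\rho/4$. Monotonicity gives $\langle Ex,p-x\rangle\le C\varepsilon\rho$ for $p=x^{q_j}$, and hence for all $p$ in the triangle with these vertices. The triangle contains the disc $|p|\le\rho/3$, and thus the disc of radius $\rho/12$ about $x$. Therefore $|Ex|\le12C\varepsilon$. □

**Lemma 4.** *Suppose that* (2) *holds with $\eta\le1/100$. Then*

(a) $|\omega|\le15\eta$;

(b) $|Bx+i\omega(x-c)|\le2\eta$ *whenever* $|Bx|\le1/10$;

(c) $|x-\gamma Bx-c|\le\max\{|x-c|-\gamma/12,\ 13/\omega^2\}$ *for all $x$ and $0<\gamma\le1$.*

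**Proof.** Let $c=0$ and $r=1/(5|\omega|)$.

(a) Firm nonexpansiveness at the points $0$ and $r$ gives $1/36\le2\eta r$.

(b) Define $p$ by $-i\omega p=Bx$, and suppose that $s=|p-x|>0$. Define $v$ by $i\omega v=(p-x)/(10s)$. Since $|p|,|v|\le r/2$,

$$0\le\langle B(p+v)-Bx,p+v-x\rangle\le-s/10+\eta(s+r/2).$$

Thus $|\omega|s\le2\eta$.

(c) By continuity we may assume $X=|x|>0$. Define $p$ by $-i\omega p=x/(5X)$, and put $v=Bx-Bp$. Then

$$\langle v,x\rangle\ge|v|^2-r|v|\ge\tfrac34|v|^2-r^2,\qquad\langle Bp,x\rangle\ge X/6,\qquad|Bx|^2\le\tfrac32|v|^2+1 .$$

As $|\omega|\le1$, it follows that $|x-\gamma Bx|^2\le X^2-\gamma(X/3-2/\omega^2)$. The right side is at most $(X-\gamma/12)^2$ if $X\ge12/\omega^2$, and at most $(13/\omega^2)^2$ otherwise. □

## 3. The Stopping Test in Dimensions One and Two

**Assumption 1.**

(A1) $T:\mathbb R^n\to\mathbb R^n$ is firmly nonexpansive and has a fixed point.

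(A2) $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal, each $f(x,\cdot)$ is convex and differentiable, and $\nabla_2f$ is continuous.

(A3) $\lambda_k=k^{-\beta}$ with $\beta>0$, and $\gamma_k:=1-\alpha_k\in[\gamma_*,1]$ for some $\gamma_*>0$.

**Algorithm 1** (See [8]). Choose $x^1\in\mathbb R^n$ and apply (1) for $k=1,2,\dots$. We call the resulting sequence a *run*.

Put $w^k=\nabla_2f(x^k,y^k)$, so that $y^k=x^k-\lambda_kw^k$. The next proposition collects standard arguments that explain the role of $u_k$ (compare [8, 11]).

**Proposition 2.** *Under Assumption 1,*

$$\langle w^k,p-z^k\rangle\ge-u_k\|p-z^k\|\quad\text{for all }p\in Fix(T).$$

*If $x^k\to\hat x$, then $\hat x\in Fix(T)$ and $w^k\to g:=\nabla_2f(\hat x,\hat x)$. If moreover $\liminf u_k=0$ or $\beta\le1$, then $\hat x$ solves $EP(f,Fix(T))$.*

**Proof.** The inequality follows from $\langle y^k-z^k,z^k-p\rangle\ge0$. Monotonicity of $\nabla_2f(x^k,\cdot)$ gives $\|w^k\|\le\|\nabla_2f(x^k,x^k)\|$. Hence $y^k\to\hat x$ and $w^k\to g$. By (A3), $z^k\to\hat x$, so $T\hat x=\hat x$.

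By convexity, it remains to show that $\langle g,p-\hat x\rangle\ge0$. If $\liminf u_k=0$, pass to the limit along a subsequence. If $\beta\le1$, use $\sum\gamma_k\lambda_k=\infty$ and

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2+2\gamma_k\lambda_k\big(\langle g,p-\hat x\rangle+o(1)\big).\qquad\square$$

**Theorem 1.** *Let Assumption 1 hold with $\beta\le1$, and let a run converge to $\hat x$. Suppose that either $n=1$, or $n=2$ and*

$$\sup_{\|x-\hat x\|+\|y-\hat x\|\le s}\|\nabla_2f(x,y)-\nabla_2f(\hat x,\hat x)\|=o\Big(\frac1{\log(1/s)}\Big)\quad\text{as }s\to0.\tag{8}$$

*Then $\liminf_{k\to\infty}u_k=0$.*

**Proof.** Suppose that $u_k\ge2\ell>0$ for all large $k$. Below, $N$ is large and constants may depend on the run. Define

$$B_Nx=x-T(x-\lambda_Ng),\quad m_N=\ell\lambda_N,\quad D_N=\sup_{k\ge N}\|x^k-\hat x\|,\quad W_N=\sup_{k\ge N}\|w^k-g\| .$$

Fix $\kappa\in(0,1/10]$ with $\kappa\|g\|\le\ell/100$. For $0<s\le\kappa$ and $N\le k\le(1+s)N$,

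$$\|x^k-z^k-B_Nx^k\|\le\|\lambda_kw^k-\lambda_Ng\|\le\lambda_N(W_N+s\|g\|).$$

On this range the points $x^k/m_N$ therefore form an $\varepsilon$-orbit of the firmly nonexpansive mapping $x\mapsto B_N(m_Nx)/m_N$, with

$$\varepsilon=(W_N+s\|g\|)/\ell\le1/24 .$$

The values of this mapping on the orbit have norm at least $1$.

If $n=1$, these values have constant sign by Lemma 1. Taking $s=\kappa$, we see that $x^k$ moves by at least a constant times $N\lambda_N\ge1$ on this range. This contradicts convergence. From now on $n=2$.

(a) *A rotation at every scale.* Take $s=\sqrt{D_N}$. Since $2D_N\ge|x^{N+1}-x^N|\ge2\gamma_*\ell/N$, we have $sN\to\infty$. The rescaled orbit has duration at least $\gamma_*sN/2$ and diameter at most $2ND_N/\ell$.

Thus Lemma 3 applies, with $\varepsilon$ enlarged to a constant multiple of $W_N+\sqrt{D_N}$. It gives $\omega_N\ne0$ and $c_N=x^N+O(D_N)$ such that

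$$|B_Nx+i\omega_N(x-c_N)|\le\eta_Nm_N\quad\text{for }|x-c_N|\le\frac{m_N}{5|\omega_N|}.\tag{9}$$

Here $\eta_N=C(W_N+\sqrt{D_N})$ decreases to zero.

(b) *The frequency varies slowly.* Let $N\le M\le(1+\kappa)N$ and $v=(\lambda_N-\lambda_M)g$. Then $|v|\le m_N/100$ and

$$B_N(x+v)=B_Mx+v .$$

By (9) for $M$, the points $x_\pm=c_M\pm m_M/(20\omega_M)$ satisfy $|B_N(x_\pm+v)|\le m_N/10$. Evaluate $B_Mx_+-B_Mx_-$ once by (9) for $M$, and once by Lemma 4(b) for $N$. This gives

$$|\omega_N-\omega_M|\,|x_+-x_-|\le6\eta_Nm_N,$$

so that $|\omega_N/\omega_M-1|\le66\eta_N$. A bounded number of such comparisons covers each dyadic range. Hence

$$\log\frac1{|\omega_N|}\le C+C\sum_{j\le\log_2N}\eta_{2^j}.\tag{10}$$

In particular, $|\omega_N|\ge N^{-o(1)}$.

(c) *The run converges at a polynomial rate.* Take $s=\kappa$ and put $X_k=|x^k-c_N|/m_N$. Lemma 4(c) gives

$$X_{k+1}\le\max\{X_k-\gamma_k/24,\ 14/\omega_N^2\}.$$

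Since $X_N=O(D_N/\lambda_N)=o(N)$, we obtain

$$|x^k-c_N|\le14m_N/\omega_N^2\le N^{-\beta/2}\quad\text{for }(1+\kappa/2)N\le k\le(1+\kappa)N .$$

A bounded number of overlapping ranges of this form covers $[M,2M]$. So $x^k$ has oscillation $O(M^{-\beta/2})$ there. Summing over dyadic ranges gives $D_N=O(N^{-\beta/2})$.

(d) *The contradiction.* As $|y^k-x^k|=O(\lambda_k)$, condition (8) and part (c) give $W_N=o(1/\log N)$. Thus $\eta_N=o(1/\log N)$, and (10) improves to

$$|\omega_N|\ge(\log N)^{-o(1)}.$$

But Lemma 4(a) gives $|\omega_N|\le15\eta_N=o(1/\log N)$. □

**Remark 1.** Condition (8) is the Dini–Lipschitz condition at one point. It holds whenever $\nabla_2f$ is locally Hölder continuous. For $f(x,y)=\langle F(x),y-x\rangle$, local Hölder continuity of $\nabla_2f=F$ is equivalent to that of $f$, which is the type of regularity assumed in [8].

**Remark 2.** Differentiability cannot be dropped, even for $n=1$. Take $T=I$, $\alpha_k=0$ and $f(x,y)=|x+y|-2|x|$. The numbers $s_k=\sum_{j\ge0}(-1)^j\lambda_{k+j}$ satisfy $s_k+s_{k+1}=\lambda_k\le2s_k$. Hence $x^k=(-1)^ks_k$ is a run. It converges to the solution $0$, and $u_k=1$ for all $k$.

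## 4. Examples

In this section $\alpha_k=1-\gamma\in[0,1)$ is an arbitrary constant, $\lambda_k=k^{-\beta}$, and $f(x,y)=\langle F(x),y-x\rangle$.

**Theorem 2.** *In each case below there are a firmly nonexpansive $T:\mathbb R^n\to\mathbb R^n$, a mapping $F$ of the stated kind, and a run that converges to a solution of $EP(f,Fix(T))$, with $u_k$ as stated.*

(a) *$n\ge1$, $\beta>1$, $F=0$, and $u_k\to\infty$.*

(b) *$n\ge2$, $\beta\le1$, $F$ has modulus of continuity $O(1/\log(1/s))$, and $\liminf u_k>0$.*

(c) *$n\ge3$, $\beta\le1$, $F$ is locally $\tau$-Hölder for a prescribed $\tau\in(0,1)$, and $u_k\to\infty$.*

(d) *$n\ge4$, $\beta<1$, $F=-I$, and $u_k\to\infty$.*

The four parts are proved in Examples 1–4. We prescribe the run and then obtain $T$ by extension. This device was used for unperturbed iterations in Hilbert space in [3, 6].

**Lemma 5.** *Let $F$ be continuous, with $F(0)=0$ and $\langle F(x),x\rangle\le0$ for all $x$. Given $x^k\to0$, put*

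$$d^k=(x^k-x^{k+1})/\gamma,\qquad z^k=x^k-d^k,\qquad v^k=d^k-\lambda_kF(x^k).$$

*Suppose that*

$$\langle v^k-v^l,z^k-z^l\rangle\ge0\quad\text{for all }l>k\ge k_0.\tag{11}$$

*Then, for some firmly nonexpansive $T$, the point $0$ is a solution and some run coincides with $\{x^k\}$ for $k\ge k_0$.*

**Proof.** Put $y^k=z^k+v^k=x^k-\lambda_kF(x^k)$. By (11), the mapping $y^k\mapsto v^k$ is well defined and firmly nonexpansive. Proposition 1(b) gives a bounded firmly nonexpansive extension $B$. Let $T=I-B$. Then $Ty^k=z^k$, and $T0=0$ by continuity. As $F(0)=0$, the origin is a solution.

The $k$th iteration is the continuous mapping

$$G_k(x)=x-\gamma\lambda_kF(x)-\gamma B(x-\lambda_kF(x)).$$

It satisfies $\langle G_k(x),x\rangle\ge\|x\|^2-C\|x\|$, so it is onto by Brouwer's theorem. We can therefore choose $x^{k_0-1},\dots,x^1$ successively. □

It suffices to treat the smallest dimension in each case. In any further coordinates we take $x^k=0$ and let $F$ act as $-I$.

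To verify (11), regard $k$ as a large real variable. For $l>k$ put $\Delta=\min\{1,\log(l/k)\}$. Call a positive function $h$ *regular* if $kh'(k)/h(k)$ has a finite negative limit. In that case $h_k-h_l\asymp h_k\Delta$, with constants depending only on the limit. Below, $c$ and $C$ denote positive constants.

A *spiral* with data $(r,\nu,\mu)$ is a complex coordinate $\xi_k$ of $x^k$ such that

$$|\xi_k|=r_k,\qquad\xi_{k+1}=(r_{k+1}/r_k)e^{-i\nu_k}\xi_k,$$

and the same coordinate of $-\lambda_kF(x^k)$ is $\mu_k\xi_k$. We require the following:

- $r$ is a constant times a negative power of $k$ times a power of $\log k$;
- $\nu$ and $\mu$ are positive and tend to zero, and $k\nu'/\nu$ and $k\mu'/\mu$ have finite limits;
- $\nu^2+1/k=o(\mu)$.

Put $q_k=r_{k+1}/r_k$ and $m=(1-qe^{-i\nu})/\gamma$. The corresponding coordinates of $d^k$, $z^k$ and $v^k$ are

$$m_k\xi_k,\qquad\zeta_k=(1-m_k)\xi_k,\qquad(a_k+i\omega_k)\zeta_k,\quad\text{where }a+i\omega=\frac{m+\mu}{1-m}.$$

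**Lemma 6.** *For a spiral and all large $k$,*

$$\|d^k\|\ge r_k\nu_k/2,\qquad|\omega'|\le C\big(|\nu'|+\nu(\mu+\nu)/k\big).$$

*Let $W=|\omega_k-\omega_l|$, and let $\psi$ be the angle from $\zeta_k$ to $\zeta_l$. The contribution $Q$ of the spiral to* (11) *satisfies*

$$Q\ge c\mu_kr_k^2\Delta^2+c\mu_kr_kr_l(1-\cos\psi)-Cr_kr_l\min\{W,W^2/\mu_k\}.\tag{12}$$

*If $\nu$ is a power of $k$, then $W\le C\nu_k\Delta$. The constants depend only on $\gamma$ and the limits of $kr'/r$, $k\nu'/\nu$ and $k\mu'/\mu$.*

**Proof.** We have $1-q=O(1/k)$ and $q'=O(1/k^2)$. Hence $m$ and $km'$ are $O(\nu+1/k)$, and their real parts are $O(\nu^2+1/k)=o(\mu)$. Also $\operatorname{Im}m\sim\nu/\gamma$, which gives the bound on $d^k$.

Put $\rho=|\zeta|=|1-m|r$. The formulas

$$a=\frac{\mu+(1-\mu)\operatorname{Re}m-|m|^2}{|1-m|^2},\qquad\omega=\frac{(1+\mu)q\sin\nu}{\gamma|1-m|^2}$$

show that $\rho\sim r$, that $a\sim\mu$, and that $\rho$ and $a\rho$ are regular. They also give the bound on $\omega'$, and the bound on $W$ follows by integration. Direct expansion gives

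$$Q=(a_k\rho_k-a_l\rho_l)(\rho_k-\rho_l)+\rho_k\rho_l\big[(a_k+a_l)(1-\cos\psi)-(\omega_k-\omega_l)\sin\psi\big].$$

Finally, $W|\sin\psi|$ is at most $W$, and also at most $\frac12a_k(1-\cos\psi)+W^2/a_k$. This proves (12). □

In the examples, unindexed quantities are evaluated at $k$.

**Example 1** ($n=1$, $\beta>1$). Let $F=0$ and $x^k=k^{-\sigma}$, where $0<\sigma<\beta-1$. Both $v^k=d^k$ and $z^k$ are eventually decreasing, so (11) holds. Moreover, $u_k\asymp k^{\beta-1-\sigma}\to\infty$.

These data satisfy hypotheses (i)–(iii) of [8, Theorem 1]. So those hypotheses do not make the test reliable for any $\beta\in(1,2)$.

**Example 2** ($n=2$, $\beta\le1$). Let $h(s)=1/\log(1/s)$ for $0<s\le e^{-2}$, with $h(0)=0$ and $h(s)=1/2$ for $s\ge e^{-2}$. Put $F(x)=-h(|x|)x/|x|$ and $F(0)=0$. Since $h$ is concave and nondecreasing, $|F(x)-F(y)|\le3h(|x-y|)$.

With $L=\log k$ and a small constant $\sigma>0$, take the spiral

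$$r=\sigma\lambda L^2,\qquad\nu=L^{-2},\qquad\mu=\lambda h(r)/r\sim1/(\sigma\beta L^3).$$

For large $k$, Lemma 6 gives $W\le CL^{-3}\log(l/k)$. Also $r_l\le r_k(k/l)^{\beta/2}$. The negative term in (12) therefore has size at most

$$Cr^2L^{-6}\Delta^2/\mu\le C'\sigma^2\mu r^2\Delta^2 .$$

The constants do not depend on $\sigma$. So the first term of (12) dominates for small $\sigma$, and (11) holds. Finally, $u_k\ge\sigma/2$ for large $k$.

**Example 3** ($n=3$, $\beta\le1$). On $\mathbb C\times\mathbb R$ let

$$F(\xi,t)=-(|\xi|^{\tau-1}\xi,\ t),$$

which is locally $\tau$-Hölder. Put $\sigma=(1-\tau)/20$ and $x^k=(\xi_k,\lambda_k^\sigma)$, where $\xi_k$ is the spiral

$$r=\lambda^{1/2-\sigma},\qquad\nu=\lambda^{1/2},\qquad\mu=\lambda r^{\tau-1}\in[\lambda^{1-9\sigma},\lambda^{1/2}].$$

By (12), the spiral contributes at least

$$-Cr^2\nu^2\Delta^2/\mu\ge-C\lambda^{1+7\sigma}\Delta^2 .$$

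The last coordinate of $z^k$ is regular and asymptotic to $\lambda^\sigma$. The last coordinate of $v^k$ is $\lambda^{1+\sigma}$ plus a decreasing function. So this coordinate contributes at least $c\lambda^{1+2\sigma}\Delta^2$.

Hence (11) holds for large $k$, and $u_k\ge\lambda_k^{-\sigma}/2\to\infty$.

**Example 4** ($n=4$, $\beta<1$). Let $F=-I$ on $\mathbb C^2$, and choose $0<\sigma<\min\{1/21,(1/\beta-1)/3\}$. We use a small fast spiral and a large slow one, both with $\mu=\lambda$:

$$(r,\nu)=(\lambda^{1/3-\sigma},\ \lambda^{2/3}),\qquad(\tilde r,\tilde\nu)=(\lambda^\sigma,\ \lambda^{-3\sigma}/k).$$

Since $\tilde\nu=o(\lambda)$, the negative term in (12) for the slow spiral is absorbed by the first term. The two contributions thus satisfy

$$Q\ge-C\min\{\lambda^{4/3-2\sigma}\Delta,\ \lambda^{1-2\sigma}\Delta^2\},\qquad\tilde Q\ge c\lambda^{1+2\sigma}\Delta^2+c\lambda\tilde r_k\tilde r_l(1-\cos\tilde\psi).$$

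If $\Delta\ge\lambda^{3\sigma}$, then $\tilde Q\ge c\lambda^{1+5\sigma}\Delta$. This dominates $\lambda^{4/3-2\sigma}\Delta$, because $\sigma<1/21$.

If $\Delta<\lambda^{3\sigma}$, then $l/k\to1$ uniformly, and

$$\tilde\psi=-\sum_{j=k}^{l-1}\tilde\nu_j+\arg\frac{1-\tilde m_l}{1-\tilde m_k}=-(1+o(1))\lambda^{-3\sigma}\Delta .$$

Thus $|\tilde\psi|\le2$ and $\tilde Q\ge c\lambda^{1-4\sigma}\Delta^2$. This dominates $\lambda^{1-2\sigma}\Delta^2$.

In both cases (11) holds for large $k$. The fast spiral gives $u_k\ge\lambda_k^{-\sigma}/2\to\infty$. This completes the proof of Theorem 2. □

Theorem 1 and Theorem 2(a), (c) together give the classification.

**Corollary 1.** *Fix $\tau\in(0,1)$, $\beta>0$ and a constant $\alpha_k\in[0,1)$. The following are equivalent.*

(i) *For all data on $\mathbb R^n$ satisfying Assumption 1 with $\nabla_2f$ locally $\tau$-Hölder, every run that converges to a solution has $\liminf u_k=0$.*

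(ii) *$n\le2$ and $\beta\le1$.*

## 5. Conclusion

A small value of $\|x^k-z^k\|/\lambda_k$ certifies an approximate solution, but a convergent run need not produce one. For steps $k^{-\beta}$ and Hölder gradients of exponent $\tau<1$, such values are guaranteed exactly when $n\le2$ and $\beta\le1$. In the plane, the Dini–Lipschitz condition suffices and cannot be weakened from $o$ to $O$.

For Lipschitz gradients our classification is incomplete. The guarantee holds for $n\le2$ and $\beta\le1$. It fails for $\beta>1$, and for $n\ge4$ with $\beta<1$. We have not settled $n=3$ with $\beta<1$, or $n\ge3$ with $\beta=1$.
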